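\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Monotone bargaining is solved by one induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be linearly ordered sets of $m$ and $n$ items.
Alice chooses a non-decreasing mapping $x : A \to B$, Bob chooses a
non-decreasing mapping $y : B \to A$, and a fixed rule selects a \emph{deal},
that is, a pair $(a,b)$ with $x(a)=b$ and $y(b)=a$.
By a theorem of Gurvich and Koshevoy, the resulting game forms are tight, and
for any utility functions on $A \times B$ one pair of pure strategies is a
Nash equilibrium under all selection rules; it can be found in time linear
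in $mn$. We prove all of this by a single induction. An equilibrium of the
$m \times n$ game is assembled from those of the $(m-1) \times n$ and
$m \times (n-1)$ games after at most two comparisons of utility values.
The proof uses no general criterion of Nash-solvability, no auxiliary
win-lose games, and no sorting. Tightness follows as a special case.
\end{abstract}

\section{Introduction}
\label{s1}

\subsection{Main results}
\label{ss11}

Alice owns items $a_1 < \dots < a_m$ and Bob owns items $b_1 < \dots < b_n$,
where $m,n \geq 1$. Denote these two ordered sets by $A$ and $B$.
The \emph{outcomes} are the possible exchanges $o_{ij} = (a_i,b_j)$;
we arrange them in a table $O = A \times B$ with $m$ rows and $n$ columns.
Alice's set of strategies $X$ consists of the monotone mappings $x : A \to B$,
and Bob's set $Y$ of the monotone mappings $y : B \to A$.
Throughout, ``monotone'' means non-decreasing.

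The \emph{game correspondence} $G$ assigns to a pair $(x,y)$ its set of
\emph{deals}
\[
G(x,y) = \{(a,b) \in O \mid x(a) = b, \; y(b) = a\}.
\]
This set is never empty. A mapping $g : X \times Y \to O$ with
$g(x,y) \in G(x,y)$ for all $x,y$ is a monotone bargaining \emph{game form};
we write $g \in G$. For utility functions $u_A, u_B : O \to \R$,
a pair $(x,y)$ is a \emph{Nash equilibrium} (NE) of the game $(g,u_A,u_B)$ if
\[
u_A(g(x',y)) \leq u_A(g(x,y)) \quad \text{and} \quad
u_B(g(x,y')) \leq u_B(g(x,y)) \quad \text{for all } x' \in X, \; y' \in Y.
\]
The form $g$ is \emph{Nash-solvable} if a NE exists for all $u_A$ and $u_B$.
It is \emph{tight} if, for every $W \subseteq O$, either Alice has a strategy
forcing the outcome into $W$ or Bob has one forcing it into $O \setminus W$.

We give a new proof of the main theorem of Gurvich and Koshevoy \cite{GK18},
which makes three assertions.
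\begin{itemize}
\item For any $u_A$ and $u_B$, some pair $(x,y)$ is \emph{simple}, that is,
has only one deal, and is a NE for all $g \in G$ simultaneously.
\item Such a pair can be computed in time linear in $mn$. Here $u_A$ and $u_B$
are given as tables, and a comparison of two entries or an operation
on indices takes unit time.
\item All $g \in G$ are tight.
\end{itemize}

The proof in \cite{GK18} has two stages. A greedy algorithm for win-lose games
establishes tightness, and then Gurvich's theorem \cite{Gur75,Gur89} that
tight two-person game forms are Nash-solvable is applied.
The simplest earlier proof known to us is due to Gurvich and Naumova, who
shortened both stages: the first in \cite[Section 8.5]{GN23}, and the second in
\cite[Sections 4 and 6]{GN23} and \cite{GN22}, by means of lexicographically
maximal edges of dual hypergraphs. A lexicographic proof of the second stage
was also given by Le Roux \cite[Lemma 12]{LR14}.
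To compute a NE, these approaches need a further procedure, which examines the
outcomes in the order of a player's preference and solves a sequence of
win-lose games. The resulting bound in \cite{GN23} is polynomial. In
\cite{GK18} the number of steps is linear in $mn$, but each step involves
solving a win-lose game.

The second stage applies to all tight game forms, and our argument does not
replace it in that generality. For monotone bargaining, however, both stages
and the search procedure can be replaced by one recursion with four cases.
It is verified by inspection, and since it spends constant time on each
outcome, the linear bound on the total running time is immediate.

The recursion can be viewed as a non-zero-sum counterpart of the greedy
solution of win-lose games in \cite{GK18}. Filling a table from two neighboring
entries and tracing the answer back is standard dynamic programming,
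as in \cite{WF74}. Our contribution is the four rules, together with an
auxiliary order on the outcomes which shows that the deal is unique.

Section \ref{s2} contains the rules and the induction.
In Section \ref{s3} we read off the three assertions.
No result from the literature is used in the proofs.

\subsection{An example}
\label{ss12}

Let $m=2$, $n=3$, and let the pairs $(u_A,u_B)$ be as follows:
\[
\begin{array}{c||c|c|c}
    & b_1   & b_2   & b_3   \\ \hline
a_1 & (2,2) & (1,4) & (3,1) \\ \hline
a_2 & (4,1) & (3,3) & (4,2)
\end{array}
\]
A strategy of Alice marks one cell in each row, and a strategy of Bob marks
one cell in each column. The deals are the cells marked by both.
Suppose that Alice marks $o_{13}, o_{23}$ and Bob marks $o_{11}, o_{12}, o_{23}$.
The only deal is $o_{23}$. For each player it is the best of the cells marked
by the opponent, so we have a NE.

Uniqueness of the deal matters. Delete the third column and let both players
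mark $o_{11}, o_{22}$. Again one deal, $o_{22}$, is for each player the best
of the opponent's cells. But if $g$ selects $o_{11}$, this pair is not a NE,
since Alice gains by marking $o_{12}, o_{22}$ instead.
Rule (R1) below is designed to avoid such pairs.

\section{Main properties of monotone bargaining}
\label{s2}

\subsection{Strategies and deals}
\label{ss21}

We represent strategies by their graphs, regarded as subsets of $O$:
\[
C_x = \{(a,x(a)) \mid a \in A\}, \qquad D_y = \{(y(b),b) \mid b \in B\}.
\]
Thus, $G(x,y) = C_x \cap D_y$. The next fact, noted in \cite{GK18},
is an elementary case of Tarski's fixed point theorem \cite{Tar55}.

\begin{proposition}
\label{p1}
$G(x,y) \neq \emptyset$ for all $x \in X$ and $y \in Y$.
\end{proposition}

\begin{proof}
The mapping $f = y \circ x$ is monotone, so
$a_1 \leq f(a_1) \leq f(f(a_1)) \leq \dots$\,.
This sequence reaches an item $a$ with $f(a)=a$, and $(a,x(a))$ is a deal.
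\end{proof}

\subsection{Four rules}
\label{ss22}

Fix $u_A$ and $u_B$; ties are allowed.
Set $A_i = \{a_1,\dots,a_i\}$ and $B_j = \{b_1,\dots,b_j\}$.
For the game on each subtable $A_i \times B_j$ we will define a triple
$(C_{ij}, D_{ij}, e_{ij})$: a strategy of Alice, a strategy of Bob,
and their deal. Along the way we insert the outcomes into one common list,
writing $c \prec d$ if $c$ stands before $d$ in it.
The purpose of the list is to have $e_{ij}$ come last in $C_{ij}$ and first
in $D_{ij}$, so that these sets can have no other common element.

We start with the list $\alpha \prec \beta$, where $\alpha$ and $\beta$ are two
dummy symbols of utility $-\infty$ for both players, and with the boundary values
\[
(C_{0j}, D_{0j}, e_{0j}) = (\emptyset, \emptyset, \alpha), \qquad
(C_{i0}, D_{i0}, e_{i0}) = (\emptyset, \emptyset, \beta) \qquad (i,j \geq 1).
\]
Process the rows $i = 1,\dots,m$ in turn, and within each row the columns
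$j = 1,\dots,n$. At $(i,j)$ write $o = o_{ij}$, and let
\[
(C',D',p) \text{ be the triple at } (i-1,j), \qquad
(C'',D'',q) \text{ be the triple at } (i,j-1).
\]
Apply the \emph{first} of the following rules whose condition holds.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l||l|l|c|l}
 & \text{condition} & C_{ij} & D_{ij} & e_{ij} & \text{insert } o \\ \hline
\text{(R1)} & p = q              & C''           & D'             & p & \text{just before } p \\
\text{(R2)} & u_B(o) \leq u_B(p) & C' \cup \{o\} & D'             & p & \text{just before } p \\
\text{(R3)} & u_A(o) \leq u_A(q) & C''           & D'' \cup \{o\} & q & \text{just after } q \\
\text{(R4)} & \text{otherwise}   & C' \cup \{o\} & D'' \cup \{o\} & o & \text{just after } p
\end{array}
\]
A dummy is never selected as $e_{ij}$ for $i,j \geq 1$. Indeed, if this holds
at all earlier steps, then the conditions of (R1) and (R2) fail when $i=1$,
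and those of (R1) and (R3) fail when $j=1$. It follows also that $\alpha$ stays
first in the list and $\beta$ stays last. An insertion never changes the
relative order of the earlier elements.

\begin{proposition}
\label{p2}
For $1 \leq i \leq m$ and $1 \leq j \leq n$, the outcome $e = e_{ij}$ has
the following properties.
\begin{itemize}
\item[(a)] $C_{ij}$ is the graph of a monotone mapping $A_i \to B_j$,
it contains $e$, and
\[ u_B(c) \leq u_B(e), \quad c \preceq e \qquad \text{for all } c \in C_{ij}. \]
\item[(b)] $D_{ij}$ is the graph of a monotone mapping $B_j \to A_i$,
it contains $e$, and
\[ u_A(d) \leq u_A(e), \quad d \succeq e \qquad \text{for all } d \in D_{ij}. \]
\item[(c)] $e_{i-1,j} \preceq e \preceq e_{i,j-1}$.
\end{itemize}
\end{proposition}

\begin{proof}
We use induction in the order of processing and begin with (c).

(c) We have $p \preceq q$. If $i=1$ or $j=1$, this holds because $p=\alpha$
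or $q=\beta$. Otherwise, (c) at $(i-1,j)$ and at $(i,j-1)$ gives
$p \preceq e_{i-1,j-1} \preceq q$.
Under (R1)--(R3) we have $e \in \{p,q\}$, and (c) follows.
Under (R4) we have $p \neq q$, so the insertion gives $p \prec o \prec q$,
and $e=o$.

(a) Under (R1) and (R3) we have $j>1$ and $(C_{ij},e) = (C'',q)$,
so (a) is inherited from $(i,j-1)$.
Under (R2) and (R4) the mapping with graph $C'$ (empty if $i=1$) is extended by
$a_i \mapsto b_j$. It remains monotone, since $a_i$ and $b_j$ are the largest
items of $A_i$ and $B_j$. By induction, every $c \in C'$ satisfies
$u_B(c) \leq u_B(p)$ and $c \preceq p$.
Under (R2) we have $e = p \in C'$, and the new element $o$ satisfies the same
two inequalities. Under (R4) we have $u_B(p) < u_B(o)$ and $p \prec o$,
so the inequalities hold with $e = o$ in place of $p$.

(b) This is symmetric. Under (R1) and (R2) we have $i>1$ and
$(D_{ij},e) = (D',p)$, so (b) is inherited from $(i-1,j)$.
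Under (R3) and (R4) the mapping with graph $D''$ is extended monotonically by
$b_j \mapsto a_i$. Under (R3) we have $e = q \in D''$, $u_A(o) \leq u_A(q)$,
and $o \succ q$. Under (R4) we have $e=o$, $u_A(q) < u_A(o)$, and
$q \succ o$, as shown in (c).
\end{proof}

\begin{remark}
For the example of Section \ref{ss12} the rules give the following triples,
where $ij$ stands for $o_{ij}$:
\[
\begin{array}{c|c||l|l|c}
(i,j) & \text{rule} & C_{ij} & D_{ij} & e_{ij} \\ \hline
(1,1) & \text{(R4)} & 11     & 11         & 11 \\
(1,2) & \text{(R3)} & 11     & 11, 12     & 11 \\
(1,3) & \text{(R4)} & 13     & 11, 12, 13 & 13 \\
(2,1) & \text{(R2)} & 11, 21 & 11         & 11 \\
(2,2) & \text{(R1)} & 11, 21 & 11, 12     & 11 \\
(2,3) & \text{(R4)} & 13, 23 & 11, 12, 23 & 23
\end{array}
\]
The final list is $\alpha, 13, 23, 21, 22, 11, 12, \beta$.
Without (R1), rule (R4) would apply at $(2,2)$ and produce the pair
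with two deals considered in Section \ref{ss12}.
\end{remark}

\section{Nash-solvability and tightness}
\label{s3}

\subsection{Nash-solvability}
\label{ss31}

\begin{theorem}[\cite{GK18}]
\label{t1}
For any $u_A, u_B : O \to \R$ there is a pair $(x,y) \in X \times Y$
that has exactly one deal and is a NE of $(g,u_A,u_B)$ for every $g \in G$.
With unit-cost comparisons and index operations, it can be found in time
linear in $mn$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{p2} at $(m,n)$. Let $x$ and $y$ be the strategies
with graphs $C_{mn}$ and $D_{mn}$, and let $e = e_{mn}$.
Both graphs contain $e$, and any common element $c$ satisfies
$c \preceq e \preceq c$. Hence $G(x,y) = \{e\}$, and $g(x,y) = e$
for every $g \in G$. If Alice deviates to $x'$, the outcome $g(x',y)$
lies in $D_y$, so by (b) she does not gain. If Bob deviates to $y'$,
the outcome $g(x,y')$ lies in $C_x$, so by (a) he does not gain.

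The conditions of the rules involve neither the sets nor the list.
So at each $(i,j)$ we store only $e_{ij}$ and the name of the rule.
This takes constant time, with at most two comparisons of utility values.
Then $C_{mn}$ and $D_{mn}$ are read off by following the columns $C_{ij}$ and
$D_{ij}$ of the rules backwards from $(m,n)$. Each step outputs at most one
outcome and decreases $i+j$ by one, so each set is obtained in
fewer than $m+n$ steps.
\end{proof}

\subsection{Tightness}
\label{ss32}

The \emph{support} of a strategy, in $G$ or in a game form $g \in G$, is the set
of outcomes that can occur when it is played. The supports of Alice's and of
Bob's strategies form two hypergraphs on $O$. Tightness means that they are
\emph{dual}: each edge of the first meets each edge of the second, and for every
$W \subseteq O$ either $W$ contains an edge of the first or $O \setminus W$
contains an edge of the second. We deduce it in the usual way, by taking
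win-lose utilities; compare \cite{EF70,Gur75}.
The use of constant strategies below comes from \cite{GK18}.

\begin{theorem}[\cite{GK18}]
\label{t2}
The correspondence $G$ and all game forms $g \in G$ are tight.
They have the same pair of hypergraphs,
$\{C_x \mid x \in X\}$ and $\{D_y \mid y \in Y\}$.
\end{theorem}

\begin{proof}
The support of $x$ is contained in $C_x$. It equals $C_x$, because $(a,x(a))$
is the only deal of $x$ with the constant strategy $y \equiv a$.
Likewise, the support of $y$ is $D_y$. By Proposition \ref{p1},
every $C_x$ meets every $D_y$.

Given $W \subseteq O$, let $u_A = 1$ on $W$, $u_A = -1$ outside $W$, and
$u_B = -u_A$. Apply Proposition \ref{p2} at $(m,n)$.
If $e_{mn} \in W$, then $C_{mn} \subseteq W$ by (a).
Otherwise, $D_{mn} \subseteq O \setminus W$ by (b).
\end{proof}

\begin{thebibliography}{9}

\bibitem{EF70}
J. Edmonds and D. R. Fulkerson, Bottleneck extrema,
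J. Combinatorial Theory 8 (1970) 299--306.

\bibitem{Gur75}
V. Gurvich, Solution of positional games in pure strategies,
USSR Comput. Math. and Math. Phys. 15:2 (1975) 74--87.

\bibitem{Gur89}
V. Gurvich, Equilibrium in pure strategies,
Soviet Math. Dokl. 38:3 (1989) 597--602.

\bibitem{GK18}
V. Gurvich and G. Koshevoy, Monotone bargaining is Nash-solvable,
Discrete Appl. Math. 250 (2018) 1--15; arXiv:1711.00940.

\bibitem{GN22}
V. Gurvich and M. Naumova, Lexicographically maximal edges of dual hypergraphs
and Nash-solvability of tight game forms, arXiv:2204.10213 (2022).

\bibitem{GN23}
V. Gurvich and M. Naumova, Computing lexicographically safe Nash equilibria
in finite two-person games with tight game forms given by oracles,
Discrete Appl. Math. 340 (2023) 53--68; arXiv:2108.05469
(section numbers refer to the arXiv version).

\bibitem{LR14}
S. Le Roux, From winning strategy to Nash equilibrium,
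Math. Logic Quarterly 60 (2014) 354--371; arXiv:1203.1866
(the lemma number refers to the arXiv version).

\bibitem{Tar55}
A. Tarski, A lattice-theoretical fixpoint theorem and its applications,
Pacific J. Math. 5 (1955) 285--309.

\bibitem{WF74}
R. A. Wagner and M. J. Fischer, The string-to-string correction problem,
J. ACM 21 (1974) 168--173.

\end{thebibliography}

\end{document}
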